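# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR THE TUCKALS3 ALGORITHM

Claude

*Autonomous unpublished manuscript*

A short proof is given of the convergence theorem of Kroonenberg & de Leeuw for three-mode principal component analysis: provided its steps are defined, the TUCKALS3 algorithm improves the fit monotonically, and all its limit points are stationary. The proof follows the fitted array instead of the component matrices. It rests on one matrix identity and two applications of Pythagoras' theorem, and needs no rank condition at the limit. As a supplement, Łojasiewicz's inequality is used to show that the whole sequence of fitted arrays converges, and that the component matrices converge as well if the iteration is defined at one of their limit points.

Key words: three-mode principal component analysis, Tucker3 model, alternating least squares, simultaneous iteration, orthogonal projection, convergence.

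## 1. Three-Mode Algorithms and Their Convergence Proofs

The TUCKALS3 algorithm was introduced by Kroonenberg & de Leeuw [1980] to fit the three-mode model of Tucker [1966] by least squares. Their main result (Sections 7 and 8 of their paper) is that the fit increases until the algorithm halts, and that the limit points are stationary and form either one point or a continuum. They obtain monotonicity from a constrained trace maximization and the Cauchy–Schwarz inequality. They then prove that the iteration map is continuous, apply a fixed point lemma of d'Esopo, and show that fixed points are stationary. The matrices to be inverted are assumed to be positive definite throughout, and the argument needs this at the limit points too.

Li, Wang & Yang [2026] report gaps in that analysis and give a new one, which also covers complex arrays. Their tools are canonical angles and error bounds for polar factors. Sun, Bhat, Wang & Huang [2025] show that a version with QR orthonormalization converges to the set of stationary points, using a linear lower bound, Procrustes rotation, and singular value estimates. Related algorithms are treated by Xu [2018] and Li & Zhang [2019].

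The proof below draws on a different line of work. Ten Berge, de Leeuw & Kroonenberg [1987] treated the Tucker3 problem as a regression problem, and derived a partition of the fitted sum of squares within each mode. The correspondence between simultaneous iteration and alternating regressions is classical for matrices, and Uschmajew [2015] used it for arrays with one component per mode. Espig, Hackbusch & Khachatryan [2015] analyzed alternating least squares for general multilinear models as a sequence of orthogonal projections of the data. Their theorem on limit points (Theorem 4.13) assumes bounded parameters and ranks that do not drop in the limit. They also note (Remark 4.2) that in general one parametrization of an array may be stationary while another is not.

The projection viewpoint is thus not new. The simplification comes from combining it with the observation that, once the core has been eliminated, stationarity is a system of quadratic equations in the fitted array alone. Each substep passes through an array that solves the equations for one mode exactly. We can therefore pass to the limit without controlling how far the component matrices move.

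## 2. The Description of the Model and Its Stationary Points

Let $Z$ be a real $l\times m\times n$ array. Any array $X$ of this size can be written as a matrix $X_{(1)}$, $X_{(2)}$, or $X_{(3)}$, of order $l\times mn$, $m\times nl$, or $n\times lm$. All norms are euclidean, and a prime denotes transposition. Let $S$ be the compact set of triples $x=(G,H,E)$ of columnwise orthonormal matrices of orders $l\times s$, $m\times t$, and $n\times u$.

The Tucker3 model approximates $Z_{(1)}$ by $GC(H'\otimes E')$. For given $x$, the best core $C$ yields the *fitted array* $T=T(x)$, with

$$T_{(1)}=GG'Z_{(1)}K,\qquad K=HH'\otimes EE'. \tag{1}$$

Since $T$ is an orthogonal projection of $Z$, least squares fitting amounts to maximizing over $S$ the function

$$p(x)=\|Z\|^2-\|Z-T\|^2=\|T\|^2=\operatorname{tr}G'PG,\qquad P=Z_{(1)}KZ_{(1)}'. \tag{2}$$

The three modes play symmetric roles. Thus also $p=\operatorname{tr}H'QH=\operatorname{tr}E'RE$, where $Q=Z_{(2)}(EE'\otimes GG')Z_{(2)}'$ and $R=Z_{(3)}(GG'\otimes HH')Z_{(3)}'$.

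A point is *stationary* if it satisfies the Lagrange equation $PG=G\Lambda$ and the analogous equations for $H$ and $E$. The multiplier is necessarily $\Lambda=G'PG$, so these equations read

$$(I-GG')PG=0,\qquad (I-HH')QH=0,\qquad (I-EE')RE=0. \tag{3}$$

For an arbitrary array $X$ we define

$$N_a(X)=(Z-X)_{(a)}X_{(a)}',\qquad a=1,2,3.$$

By (1) we have $Z_{(1)}T_{(1)}'=PGG'$ and $T_{(1)}T_{(1)}'=GG'PGG'$. Subtraction gives

$$N_1(T)=(I-GG')PGG', \tag{4}$$

and likewise for the other modes. Postmultiplication by $G'$ preserves norms, and hence

$$x\text{ is stationary}\iff N_a(T(x))=0\ \text{ for } a=1,2,3. \tag{5}$$

In passing, (3) also gives the eigenvector description in Theorem 1 of Kroonenberg & de Leeuw. Its first equation says that the column space of $G$ is invariant under the symmetric matrix $P$. Equivalently, $G$ is an orthonormal rotation of a matrix of eigenvectors of $P$. At a global maximum these belong to the $s$ largest eigenvalues, since otherwise exchanging one eigenvector would increase $p$. The same holds for $H$ and $E$. The converse of this statement about maxima, also asserted in their theorem, is false (see Section 6).

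## 3. The TUCKALS3 Algorithm

The $G$ substep replaces $G$ by

$$G^+=PG(G'P^2G)^{-1/2}. \tag{6}$$

It is followed by the analogous $H$ and $E$ substeps, in which $Q$ and $R$ are computed from the latest component matrices. We write $F$ for the composition of the three substeps. Its domain $D\subseteq S$ consists of the points for which the three matrices to be inverted are positive definite.

Every stationary point in $D$ is left fixed by each substep, and hence by $F$. Indeed, if $PG=G\Lambda$, then $\Lambda=G'PG$ is positive semidefinite and $G'P^2G=\Lambda^2$, so that $G^+=G$.

## 4. The Convergence of the Algorithm

Kroonenberg & de Leeuw treat $F$ as defined on all of $S$. The following statement contains their theorem, and shows how much of that assumption each conclusion uses.

**Theorem 1.** Let $x_i\in D$ and $x_{i+1}=F(x_i)$ for $i=0,1,\dots$

(a) No substep decreases $p$, the values $p(x_i)$ converge, and $p(x_{i+1})=p(x_i)$ only if $x_{i+1}=x_i$.

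(b) The sequence has limit points, and all of them, whether in $D$ or not, are stationary. If $x_{i+1}\ne x_i$ for all $i$, none of them is a local minimum of $p$.

(c) Every limit point in $D$ is a fixed point of $F$. If all limit points lie in $D$, then $\|x_{i+1}-x_i\|\to0$, and the limit points form a single point or a continuum.

The theorem follows from (5) and the next lemma, which by symmetry holds for each mode.

**Lemma 2.** Let $x=(G,H,E)$ and $x^+=(G^+,H,E)$ be points of $S$, with fitted arrays $T$ and $T^+$. Suppose that the column space of $G^+$ contains that of $PG$, as it does in (6). Then there is an array $W$ with $N_1(W)=0$ and

$$p(x^+)-p(x)=\|W-T\|^2+\|T^+-W\|^2. \tag{7}$$

Because $p$ is bounded, the gains in (7) tend to zero. The fitted array therefore comes arbitrarily close to a zero of $N_1$, to a zero of $N_2$, and to a zero of $N_3$, and its limit points are common zeros. Both proofs are written out in the Appendix.

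Theorem 1, like the original result, leaves room for a continuum of limit points. The following supplement rules this out under the assumption of Kroonenberg & de Leeuw. Its proof, also in the Appendix, uses Łojasiewicz's gradient inequality. Theorem 1 does not depend on it.

**Theorem 3.** Let $x_0,x_1,\dots$ be as in Theorem 1.

(a) The fitted arrays $T(x_i)$ converge.

(b) If at least one limit point of the sequence lies in $D$, then $x_i$ converges to that point.

## 5. Special Cases and Variants

Lemma 2 does not use the inverse square root in (6). We may instead take any columnwise orthonormal $l\times s$ matrix $G^+$ whose column space contains that of $PG$, and similarly in the other modes. Such a matrix always exists. This includes the Gram–Schmidt variant studied by Kroonenberg, ten Berge, Brouwer & Kiers [1989], with an arbitrary completion of the basis whenever $PG$ has deficient rank.

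Monotonicity, stationarity of all limit points, and Theorem 3(a) depend on the update only through Lemma 2. These three conclusions therefore hold for every such variant, for all data and all starting points.

The Tucker2 model is the case $u=n$, $E=I$. Leaving $E$ unchanged is then an admissible substep in the above sense, and the proofs apply to the TUCKALS2 algorithm as well.

## 6. An Example: A Diagonal Array

Let $Z$ be the $2\times2\times2$ array with $z_{111}=2$, $z_{222}=1$, and all other elements zero.

*A Limit Point Outside D.* Take $s=t=2$ and $u=1$. For $G=H=I$ and $E=(\alpha,\beta)'$ we find

$$P=Q=\operatorname{diag}(4\alpha^2,\beta^2),\qquad R=\operatorname{diag}(4,1).$$

Start from $\alpha=\beta=2^{-1/2}$. Every step is defined, $G_i=H_i=I$, and $E_i$ is proportional to $(4^i,1)'$. The iterates converge to a global maximum, at which $G'P^2G=\operatorname{diag}(16,0)$. Positive definiteness at every step thus does not imply positive definiteness at the limit. A fixed point argument for $F$ does not apply to this run, whereas Theorem 1(b) does.

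*Leading Eigenvectors Without a Global Maximum.* Take $s=t=u=1$ and $G=H=E=(0,1)'$. Then $P=Q=R=\operatorname{diag}(0,1)$, so each component is the leading eigenvector of its matrix. Yet $p=1$, whereas $G=H=E=(1,0)'$ gives $p=4$.

## 7. Final Remarks

Identity (7) delivers monotonicity, its equality case, and the stationarity of limit points at once. None of these requires a trace maximization, a perturbation bound, continuity of the iteration map, or a general convergence lemma. Continuity of $F$ enters only in Theorem 1(c).

We have not settled whether the component matrices must converge when all their limit points lie outside $D$. In that case the limit points are still stationary, and by Theorem 3(a) they all give the same fitted array.

## Appendix

### Proof of Lemma 2 (Section 4)

Write all arrays as $l\times mn$ matrices. Let $\Pi$ be the orthogonal projector onto the column space of $T'$, and put

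$$W=Z\Pi .$$

In other words, $W$ results from regressing the rows of the data on the rows of the current fit. Then $N_1(W)=Z(I-\Pi)\Pi Z'=0$.

Since $T\Pi=T$, the matrix $W-T=(Z-T)\Pi$ is orthogonal to $Z-W=Z(I-\Pi)$. Hence

$$\|Z-T\|^2=\|Z-W\|^2+\|W-T\|^2 .$$

Next write $\Pi=T'B$ for some matrix $B$. From $KT'=T'$ we get $K\Pi=\Pi$, so $\Pi K=\Pi$ and $WK=W$. Also $W=ZT'B=PGG'B$, so the columns of $W$ lie in the column space of $G^+$. The orthogonal projection $X\mapsto G^+(G^+)'XK$ therefore fixes $W$. As it maps $Z$ to $T^+$,

$$\|Z-W\|^2=\|Z-T^+\|^2+\|T^+-W\|^2 .$$

Adding the two equations and using (2) gives (7). ∎

### Proof of Theorem 1 (Section 4)

Put $T_i=T(x_i)$ and $\delta_i=p(x_{i+1})-p(x_i)$. Applied to the three substeps, Lemma 2 joins $T_i$ to $T_{i+1}$ by a path of six segments whose squared lengths sum to $\delta_i$. Every vertex of this path is within $6\sqrt{\delta_i}$ of $T_i$. In particular there are arrays $W_{ia}$ with

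$$N_a(W_{ia})=0,\qquad \|W_{ia}-T_i\|\le6\sqrt{\delta_i},\qquad a=1,2,3. \tag{8}$$

(a) By (7) no substep decreases $p$. Since $p\le\|Z\|^2$, the values $p(x_i)$ have a limit $p^*$, and $\delta_i\to0$. If $\delta_i=0$, then $x_i$ is stationary by (8) and (5), and so it is fixed (Section 3).

(b) Limit points exist because $S$ is compact. Let $x_i\to\bar x$ along a subsequence. By (8), $W_{ia}\to T(\bar x)$ along the same subsequence. Since $N_a$ is a polynomial map, $N_a(T(\bar x))=0$ for each $a$, and $\bar x$ is stationary by (5). If the algorithm never halts, (a) gives $p(x_i)<p^*=p(\bar x)$ for all $i$, so $\bar x$ is not a local minimum.

(c) A limit point in $D$ is stationary, and hence fixed. The map $F$ is continuous on $D$, being composed of matrix products, inverses, and positive definite square roots. (If $B_k\to B$, the roots $B_k^{1/2}$ are bounded, and each of their limit points is the unique positive semidefinite root of $B$.)

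Suppose all limit points lie in $D$. Along any convergent subsequence $x_i\to\bar x$ we have $x_{i+1}-x_i\to F(\bar x)-\bar x=0$. By compactness, $x_{i+1}-x_i\to0$ along the whole sequence.

Connectedness now follows by the argument of Ostrowski [1966]. Suppose the compact set of limit points splits into two nonempty closed parts at distance $3\varepsilon>0$. Eventually every iterate is within $\varepsilon$ of one of the parts, and every step is shorter than $\varepsilon$. From then on the sequence stays near the same part, so the other contains no limit point, a contradiction. ∎

### Proof of Theorem 3 (Section 4)

We use the following inequality of Łojasiewicz [1965]. If $h$ is real analytic near $y_0\in\mathbb R^d$, there are $c>0$ and $\theta\in(0,1)$ such that $|h(y)-h(y_0)|^\theta\le c\|\nabla h(y)\|$ for all $y$ near $y_0$. The summation in (a) is the standard way of applying it [Absil, Mahony & Andrews, 2005; Uschmajew, 2015]. Estimates of the kind used in (b) are known for polar factors [Hu & Ye, 2019; Li & Zhang, 2019].

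(a) The set $S$ is a compact real analytic manifold, and $p$ is a polynomial. The gradient of $p$ on $S$ has as its three blocks twice the left-hand sides of (3). By (4) their norms are $2\|N_a(T)\|$. Writing arrays as matrices in mode $a$, we have

$$N_a(T)-N_a(W)=(Z-T)(T-W)'+(W-T)W'.$$

Both $Z-T_i$ and $W_{ia}$ are orthogonal projections of $Z$, and so have norm at most $\|Z\|$. Thus (8) gives

$$\|N_a(T_i)\|\le12\|Z\|\sqrt{\delta_i}. \tag{9}$$

Apply Łojasiewicz's inequality in an analytic chart at each point of the compact set $\{x\in S:p(x)=p^*\}$. Choose the neighborhoods so small that $|p-p^*|\le1$ on them, and that the norm of the gradient in the chart is at most a constant times that of the gradient on $S$. Take a finite subcover and the largest of its exponents $\theta$. The subcover contains all limit points, and hence all but finitely many $x_i$. With $r_i=p^*-p(x_i)$, it follows from (9) that

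$$r_i^\theta\le c\sqrt{\delta_i}$$

for some constant $c$ and all large $i$. For such $i$, if $\delta_i=r_i-r_{i+1}$ is positive, then

$$\sqrt{\delta_i}\le c\,(r_i-r_{i+1})\,r_i^{-\theta}\le c\int_{r_{i+1}}^{r_i}\rho^{-\theta}\,d\rho .$$

Since $\theta<1$, summation gives $\sum_i\sqrt{\delta_i}<\infty$. As $\|T_{i+1}-T_i\|\le6\sqrt{\delta_i}$, the arrays $T_i$ converge. The fitted arrays between substeps have the same limit.

(b) Let $\bar x\in D$ be a limit point, so that the limit in (a) is $T(\bar x)$. Each substep fixes $\bar x$. Hence $L=(G'P^2G)^{1/2}$ and its analogues for $H$ and $E$ are positive definite at $\bar x$.

The eigenvalues of $L$ are the $s$ largest singular values of $PGG'=Z_{(1)}T_{(1)}'$, which are continuous functions of the fitted array alone. By (a), there is consequently a $\lambda>0$ that bounds them from below in all sufficiently late substeps, and we may take the same $\lambda$ for the three modes.

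In such a substep put $\Delta=G^+-G$. We have $PG=G^+L$ by (6), and $\Delta'G^++(G^+)'\Delta=\Delta'\Delta$ by orthonormality. Therefore

$$p(x^+)-p(x)=\operatorname{tr}\Delta'P\Delta+2\operatorname{tr}\Delta'G^+L=\operatorname{tr}\Delta'P\Delta+\operatorname{tr}\Delta'\Delta L\ge\lambda\|\Delta\|^2 .$$

Adding over the three substeps gives $\|x_{i+1}-x_i\|\le\sqrt{\delta_i/\lambda}$ for large $i$. These bounds are summable, so $x_i$ converges, and its limit is $\bar x$. ∎
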